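# A Counterexample and a Short Corrected Convergence Proof for Private Federated Learning with Local Regularization and Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Wang, Zhang and Cheng (CVPR 2022) add a norm regularizer and a sparsifying mask to DP-FedAvg, and their main theorem bounds the convergence rate of the resulting protocol. We show that this theorem is false as stated, so it has no proof at full strength. On a problem with two agents and two parameters, its right side tends to zero while its left side stays at least 1/2. We give a short, self-contained proof of a corrected theorem, which consists of the published bound and three explicit extra terms. None of the three can be deleted, and the published bound follows whenever they vanish. We also bound the error floor of the sparsified protocol, with a dependence on heterogeneity and sparsity that is optimal up to an absolute constant when at most half of the coordinates are kept.

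## 1. Introduction

Federated learning (FL) trains one model on data that stay with many agents. To obtain user-level differential privacy (DP), DP-FedAvg [10] clips each agent's update and adds Gaussian noise. Cheng et al. [4] shrink the update before clipping in two ways: *Bounded Local Update Regularization* (BLUR) and *Local Update Sparsification* (LUS). Their Theorem 2 asserts that the protocol converges like FedAvg, apart from one term for the Gaussian noise.

However, clipping and sparsification are nonlinear, and each agent applies them to its own update. The average of the modified updates can therefore vanish where the gradient does not. The published bound has no term for this effect, and we show that it fails. **We thus do not prove the theorem as printed.** We disprove it and give simple proofs of corrected versions.

The proofs rest on two observations. First, BLUR pulls the local model toward the global one, so it can be counted as ordinary client drift by a triangle inequality. Second, clipping multiplies an update by a scalar, so it can be handled by completing a square with the mean of that scalar as weight. No formula for the unrolled BLUR iteration is needed, nor a second-moment recursion for the drift, nor any lemma from another paper.

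The contributions are these:

- We give explicit counterexamples to the published bound (Theorem 1).
- We prove the bound with three necessary corrections, for every clipping threshold and every mask (Theorem 2). This gives the published statement in the regimes listed in Corollary 1.
- We bound the error floor of LUS (Theorem 3) and correct the privacy/utility trade-off (Corollary 2).

The privacy guarantee and the experiments of [4] are not at issue. Our claims concern the statement printed in that paper. We neither use nor audit the argument in its supplement.

## 2. Related Work

The closest analysis is that of Zhang et al. [12], who study DP-FedAvg without BLUR or LUS. Their Theorem 3.1 already weights the squared gradient by a mean clipping factor. It contains bias terms built from absolute deviations of the clipping factors, and no such terms appear in [4]. Our clipping term is a squared covariance instead. Chen et al. [3] showed that clipping can prevent convergence. Koloskova et al. [6] gave tight bounds on this bias for SGD, and Li et al. [7] treated FedAvg with arbitrary thresholds. Completing a square with a clipping weight, and using that clipping is nonexpansive, are devices we take from this literature [6, 12].

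Another line of work concerns biased compression. Beznosikov et al. [2] showed that distributed gradient descent with Top-$k$ compression can fail. Our examples adapt the cancellation idea of [2, 3] to the LUS score, local steps and arbitrary Gaussian noise. Ajalloeian and Stich [1] give the descent argument for biased gradients that we follow, including the $d/k$ slowdown of Top-$k$. Li and Li [8] analyze compressed FedAvg under an additional assumption on the averaged compression error, which we do not make.

For plain FedAvg [9], bounding the drift by the gradient bound is standard [11]. The partial participation term in Theorem 2 is the one found by Jhunjhunwala et al. [5]. Their analysis does not assume bounded gradients, whereas ours owes part of its brevity to that assumption, which [4] also makes.

## 3. Preliminary

### 3.1. Federated Learning (FL)

There are $N$ agents with losses $f_i$ on $\mathbb R^d$. The protocol averages updates with equal weights, so the objective is $f=\frac1N\sum_i f_i$. Let $w^t$ be the global model at the start of round $t$, and suppose $F:=f(w^1)-\inf f<\infty$. The following are the assumptions of [4]. They hold for all $i,w,w'$, with $z$ a random record of agent $i$.

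**Assumption 1** (Smoothness). $\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|$.

**Assumption 2** (Unbiasedness). $\mathbb E\,\nabla f_i(w,z)=\nabla f_i(w)$.

**Assumption 3** (Variance). $\mathbb E\|\nabla f_i(w,z)-\nabla f_i(w)\|^2\le\sigma_l^2$ and $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$.

**Assumption 4** (Bounded gradients). $\|\nabla f_i(w,z)\|\le G$.

By convexity of the norm, minibatch gradients satisfy the same bounds.

### 3.2. DP-FedAvg with BLUR and LUS

In round $t$ the server draws a uniform set $\mathcal P_t$ of $P$ agents. Agent $i$ performs three operations.

- **BLUR.** It starts from $y^0=0$ and takes $Q$ steps
$$y^{q+1}=y^q-\eta_l\,(g^q+\lambda_q y^q),\tag{1}$$
where $g^q$ is a fresh minibatch gradient of $f_i$ at $w^t+y^q$. Here $\lambda_q=\lambda$ if $\|y^q\|>S$, and $\lambda_q=0$ if $\|y^q\|<S$. Any value in $[0,\lambda]$ is allowed at equality. As in [4], we assume $\lambda\eta_l\le1$. The update is $\Delta_i=y^Q$.
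- **LUS.** It gives coordinate $j$ the score $|\partial_jf_i(w^t+\Delta_i)\,\Delta_{i,j}|$. In layer $\ell$, which has $d_\ell$ coordinates, it keeps those with the $s_\ell\ge1$ highest scores, including ties. Let $M_i$ be the resulting diagonal 0–1 matrix, and put $\theta=\min_\ell s_\ell/d_\ell$.
- **Clipping and noise.** With $\alpha_i=\min(1,S/\|M_i\Delta_i\|)$, it sends $\alpha_iM_i\Delta_i+\mathcal N(0,\sigma^2S^2I/P)$.

The server adds $\eta_g$ times the mean message to $w^t$. For the analysis, all $N$ agents compute their updates, independently of $\mathcal P_t$.

We take $P$ fixed, as the theorems of [4] do. If agents are instead sampled independently, condition on the sample sizes and skip empty rounds. Theorems 2 and 3 then hold with their $P$-dependent terms averaged over the rounds.

### 3.3. The Published Bound

Let $\bar\alpha^t=\frac1N\sum_i\alpha_i$ be the mean clipping factor in round $t$, and define
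$$\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\big[\bar\alpha^t\|\nabla f(w^t)\|^2\big],\qquad 
\mathcal B=\frac1{\eta_g\eta_lQT}+\eta_l^2Q^2+\frac{\eta_g\eta_l}{P}+\frac{\eta_g\sigma^2S^2d}{\eta_lQP^2}.$$
Theorem 2 of [4] asserts that Assumptions 1–4 imply
$$\mathcal G_T=\mathcal O(\mathcal B).\tag{2}$$
Unless stated otherwise, we let the hidden constant depend on $L,G,\sigma_l,\sigma_g,F$ and $\lambda$.

In [4], $\alpha_i$ is written through an expansion $\Delta_i=-\eta_l\sum_q\gamma^qg^q$. The exact coefficients are $\gamma^q=\prod_{k=q+1}^{Q-1}(1-\eta_l\lambda_k)$, which differ from those in Lemma 2 of [4]. We use the actual clipping factor. In all our counterexamples both formulas give $\gamma^q=1$, so the difference plays no role there.

## 4. Methodology

We first rescale the updates so that they can be compared with gradients. Put
$$u_i=-\frac{\Delta_i}{\eta_lQ},\qquad v_i=\alpha_iM_iu_i,\qquad \bar v=\frac1P\sum_{i\in\mathcal P_t}v_i,$$
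and abbreviate
$$\eta=\eta_g\eta_lQ,\qquad \rho=(L+\lambda)G\eta_lQ,\qquad D=\frac{L\eta_g\sigma^2S^2d}{\eta_lQP^2}.$$
Write $\mathbb E_t$ for expectation given $w^t$, and $g=\nabla f(w^t)$. A symbol without an agent index, such as $u,v,\alpha$ or $M$, refers to an independent, uniformly random agent $I$. Finally, let
$$a=\mathbb E_t\alpha=\mathbb E_t\bar\alpha^t\in(0,1],\qquad m=\mathbb E_tv=\mathbb E_t\bar v .$$
Then $\mathcal G_T$ is the average over $t$ of $\mathbb E[a\|g\|^2]$.

### 4.1. Local Updates

**Lemma 1.** *We have $\|y^q\|\le q\eta_lG$, and hence $\|u_i\|\le G$. Moreover,*
$$u_i=\nabla f_i(w^t)+n_i+r_i,\qquad \mathbb E_tn_i=0,\quad\mathbb E_t\|n_i\|^2\le\sigma_l^2/Q,\quad\|r_i\|\le\rho .$$

This is all we use about BLUR. If $S\ge\eta_lQG$, neither the regularizer nor clipping ever acts. In that case $\alpha=1$, and $\lambda$ may be replaced by $0$ in $\rho$.

### 4.2. Global Descent

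**Lemma 2.** *Let $\Gamma_t=2\langle g,m\rangle-L\eta\,\mathbb E_t\|\bar v\|^2$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\Gamma_t\le\frac{2F}{\eta T}+D .$$

Each convergence theorem below follows from a lower bound on $\Gamma_t$ in a single round. All proofs are in the Appendix.

## 5. Theoretical Results

### 5.1. Failure of the Published Bound

In the following examples $w^1=0$ and each agent holds one record, so there is no minibatch noise. When two losses $f_\pm$ are given, half of the agents hold each.

**Theorem 1** (Counterexamples). *Each problem below satisfies Assumptions 1–4 and has $f$ bounded below. For each there is a sequence of parameters along which $\mathcal B\to0$ and $\liminf\mathcal G_T>0$.*

*(a) Sparsification. Take one layer, keep $s$ coordinates with $1\le s<d$, and let*
$$f_\pm(w)=\pm2\sum_{j\le s}w_j+\sum_{j>s}\sin w_j .$$
*Whenever $S\ge\eta_lQG$, and for all $\eta_g,T,P,\sigma$,*
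$$\mathcal G_T\ge\frac{d-s}2=\Big(\frac1\theta-1\Big)\frac{\sigma_g^2}8 .$$
*One can make $\mathcal B\to0$ by varying only $\eta_l,\eta_g,T$.*

*(b) Clipping. Take $f_\pm(x)=\pm2x+\sin x$, with $P=N=2$ and no mask.*

*(c) Sampling. Take the same losses, with $P=1$, $N=2$, no mask and no clipping.*

*(d) Large steps. Take $f_i(x)=\sin x$ for all $i$, with $P=N$, no mask and no clipping.*

*In (a), (b) and (c) the sequence satisfies $L\eta\to0$ or keeps $L\eta$ equal to an arbitrarily small constant.*

Part (a) refutes (2) even if the hidden constant depends on everything except $\eta_l,\eta_g,T$. Since $N$ is an arbitrary even number, it also refutes the rate $\tilde{\mathcal O}(\sqrt d/(N\epsilon))$ in Corollary 1 of [4]. Part (d) shows that some restriction on the step size is needed.

### 5.2. Convergence Analysis

The corrections are expressed through three quantities:
$$e_t=\mathbb E_t\|u-Mu\|^2,\qquad \chi_t=\frac1a\big\|\mathbb E_t[(\alpha-a)u]\big\|^2,\qquad \kappa=\frac{N-P}{N-1},$$
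with $\kappa=0$ if $N=1$. They vanish, respectively, when there is no mask, when the clipping factor is uncorrelated with the update, and when all agents participate.

**Theorem 2** (Corrected Convergence). *Under Assumptions 1–4 and $L\eta\le1$, for every $S>0$ and every rule by which an agent chooses its mask from its own computation,*
$$\mathcal G_T\le
\underbrace{\frac{2F}{\eta T}+7\rho^2+\frac{4L\eta_g\eta_l\sigma_l^2}{P}+D}_{\mathcal O(\mathcal B)}
+\underbrace{\frac7T\sum_t\mathbb E\,e_t}_{\text{sparsification}}
+\underbrace{\frac3T\sum_t\mathbb E\,\chi_t}_{\text{clipping}}
+\underbrace{\frac{4\kappa L\eta\,\sigma_g^2}{P}}_{\text{sampling}} .$$
*Moreover, $\chi_t\le(1-a)\min\{G^2,\ 3(\sigma_g^2+\sigma_l^2/Q+\rho^2)\}$.*

In parts (a), (b) and (c) of Theorem 1, with $P=N$ in (a), exactly one of the three extra terms is nonzero. Hence none can be deleted.

**Corollary 1** (Validity of the Published Bound). *Under Assumptions 1–4 and $L\eta\le1$, the bound (2) holds if all three of the following hold:*

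1. *no mask is applied;*
2. *$S\ge\eta_lQG$, or the hidden constant may depend on $S$;*
3. *$P=N$, or $\sigma_g=0$, or the hidden constant may depend on $Q$.*

Under heavy sparsification, $e_t$ can be as large as the quantity being bounded. The next theorem uses the LUS score to remove all terms that depend on the trajectory.

**Theorem 3** (Error Floor of LUS). *Under Assumptions 1–4 and $L\eta\le1$, the protocol of Section 3.2 satisfies, for every $S>0$,*
$$\mathcal G_T\le\frac4\theta\left[\frac{2F}{\eta T}+10\rho^2+D+10\Big(\sigma_g^2+\frac{\sigma_l^2}Q\Big)\right].$$

Thus, for fixed $\theta$, the bound (2) becomes true once the floor $\sigma_g^2+\sigma_l^2/Q$ is added. By Theorem 1(a), the term $\sigma_g^2/\theta$ is optimal up to an absolute constant for $\theta\le1/2$. We make no such claim for the term in $\sigma_l^2$.

To describe the privacy/utility trade-off, we substitute the noise level that [4] prescribes for $(\epsilon,\delta)$-DP, namely $\sigma=c_2P\sqrt{T\log(1/\delta)}/(N\epsilon)$.

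**Corollary 2** (Privacy/Utility Trade-off). *Let $F>0$, and put*
$$R=\frac{2c_2G\sqrt{2FLd\log(1/\delta)}}{N\epsilon}.$$
*Take this $\sigma$, together with $\eta_g=1$, $\eta_lQ=4F/(RT)$ and $S=\eta_lQG$. As $T\to\infty$,*
$$\mathcal G_T\le R+\mathcal O(1/T)\quad\text{without a mask,}$$
$$\mathcal G_T\le\frac4\theta\Big[R+10\sigma_g^2+\frac{10\sigma_l^2}{Q}\Big]+\mathcal O(1/T^2)\quad\text{with LUS.}$$

The rate $\tilde{\mathcal O}(\sqrt d/(N\epsilon))$ therefore holds without sparsification, even under partial participation. With LUS it holds up to the floor.

## 6. Conclusion

The convergence theorem of [4] omits the bias of sparsification, the bias of clipping and the variance of agent sampling, and it needs a step-size condition. With these restored, it follows from one local estimate, one completed square and one variance formula. BLUR contributes only to the drift term, whereas LUS leaves a worst-case floor of order $\sigma_g^2/\theta$ that small learning rates do not remove.

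## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[2] A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410.

[3] X. Chen, Z. S. Wu and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.

[4] A. Cheng, P. Wang, X. S. Zhang and J. Cheng. Differentially private federated learning with local regularization and sparsification. CVPR, 2022. arXiv:2203.03106.

[5] D. Jhunjhunwala, P. Sharma, A. Nagarkatti and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022. arXiv:2207.14130.

[6] A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588.

[7] B. Li, X. Jiang, M. N. Schmidt, T. S. Alstrøm and S. U. Stich. An improved analysis of per-sample and per-update clipping in federated learning. ICLR, 2024.

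[8] X. Li and P. Li. Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292.

[9] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[10] H. B. McMahan, D. Ramage, K. Talwar and L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.

[11] H. Yu, S. Yang and S. Zhu. Parallel restarted SGD with faster convergence and less communication. AAAI, 2019.

[12] X. Zhang, X. Chen, M. Hong, Z. S. Wu and J. Yi. Understanding clipping for federated learning: Convergence and client-level differential privacy. arXiv:2106.13673.

## Appendix

### Proof of Lemma 1

Since $0\le\eta_l\lambda_q\le1$, Eq. (1) gives $\|y^{q+1}\|\le\|y^q\|+\eta_lG$, and so $\|y^q\|\le q\eta_lG$. Summing (1) gives $u_i=\nabla f_i(w^t)+n_i+r_i$, where
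$$n_i=\frac1Q\sum_{q=0}^{Q-1}\big(g^q-\nabla f_i(w^t+y^q)\big),\qquad
r_i=\frac1Q\sum_{q=0}^{Q-1}\big(\nabla f_i(w^t+y^q)-\nabla f_i(w^t)+\lambda_qy^q\big).$$
The summands of $n_i$ are martingale differences with second moments at most $\sigma_l^2$. Each summand of $r_i$ has norm at most $(L+\lambda)\|y^q\|\le\rho$. ∎

### Proof of Lemma 2

We have $w^{t+1}=w^t-\eta\bar v+\eta_g\xi$, where $\xi\sim\mathcal N(0,\sigma^2S^2I/P^2)$ is independent of $w^t$ and $\bar v$. By smoothness,
$$\mathbb E_tf(w^{t+1})\le f(w^t)-\eta\langle g,m\rangle+\frac{L\eta^2}2\mathbb E_t\|\bar v\|^2+\frac{L\eta_g^2\sigma^2S^2d}{2P^2}
=f(w^t)-\frac\eta2(\Gamma_t-D).$$
Take expectations and sum over $t$. ∎

### Proof of Theorem 1

For a centered Gaussian $Z$, possibly degenerate,
$$\mathbb E\cos^2Z=\tfrac12\big(1+e^{-2\operatorname{Var}Z}\big)\ge\tfrac12 .\tag{3}$$

**(a)** The assumptions hold with $L=1$, $G=\sqrt{3s+d}$, $\sigma_g=2\sqrt s$ and $F=d-s$. Since $S\ge\eta_lQG$, the regularizer is inactive and $\bar\alpha^t=1$.

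At every $w^t$, each coordinate $j\le s$ has score $2\cdot2\eta_lQ$, and each coordinate $j>s$ has score at most $\eta_lQ$. Every agent therefore discards all coordinates $j>s$. These coordinates of $w^t$ receive only noise and are centered Gaussians. Since $\|\nabla f(w)\|^2=\sum_{j>s}\cos^2w_j$, Eq. (3) gives $\mathcal G_T\ge(d-s)/2$.

Now fix all other parameters, and take $\eta_l=T^{-1/4}$ and $\eta_g=T^{-1/2}$. Then $S\ge\eta_lQG$ for large $T$, and $\mathcal B=\mathcal O(T^{-1/4})$.

The unbounded linear terms are not essential. If $\sigma=0$ and $P=N$, the global model stays at $0$. In the linear terms one may then replace $w_j$ by a smooth compactly supported function that equals $w_j$ near $0$, which makes all losses bounded.

**(b)** Here $L=1$, $G=3$ and $\sigma_g=2$. Fix $\sigma$, and take $Q=\eta_g=1$ and $S=\eta_l=T^{-1/2}$. Then $\mathcal B=\mathcal O(T^{-1/2})$.

The updates $-\eta_l(\pm2+\cos x)$ have opposite signs and magnitudes in $[\eta_l,3\eta_l]$. They are clipped to $\mp\eta_l$ and cancel, and $\bar\alpha^t\ge1/3$. So $w^t$ is a centered Gaussian, and (3) gives $\mathcal G_T\ge1/6$.

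**(c)** Fix any $\eta\in(0,\pi/8]$. Take $\sigma=0$, $\eta_l=Q^{-2}$, $\eta_g=\eta Q$, $S=3\eta_lQ$ and $T=Q\to\infty$. Then $\mathcal B=\mathcal O(1/Q)$ and $\bar\alpha^t=1$.

By Lemma 1, the two equally likely values of $w^{t+1}$ given $w^t$ differ by $c=4\eta+\mathcal O(1/Q)$, uniformly in $w^t$. For every $x$,
$$\cos^2x+\cos^2(x+c)=1+\cos(2x+c)\cos c\ge1-|\cos c| .$$
Hence $\liminf\mathcal G_T\ge(1-\cos4\eta)/2>0$.

**(d)** Take $Q=1$, $\sigma=0$, $S=\eta_l$ and $\eta_g\eta_l=2\pi$. Then $w^{t+1}=w^t-2\pi\cos w^t$, so every iterate lies in $2\pi\mathbb Z$ and $\mathcal G_T=1$. But $\mathcal B\to0$ as $\eta_l\to0$ and $T,N\to\infty$. ∎

### Proof of Theorem 2

Let $V=\mathbb E_t\|\bar v-m\|^2$, so that $\mathbb E_t\|\bar v\|^2=\|m\|^2+V$. Completing the square gives
$$2\langle g,m\rangle=a\|g\|^2+\frac{\|m\|^2}a-\frac{\|m-ag\|^2}a .$$
Since $L\eta\le1\le1/a$, it follows that
$$\Gamma_t\ge a\|g\|^2-\frac{\|m-ag\|^2}a-L\eta V.\tag{4}$$

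**Bias.** Lemma 1 gives $\mathbb E_tu=g+\mathbb E_tr$, so
$$m-ag=\mathbb E_t[\alpha(Mu-u)]+\mathbb E_t[(\alpha-a)u]+a\,\mathbb E_tr .$$
The squared norms of these three terms are at most $ae_t$, $a\chi_t$ and $a\rho^2$. The first bound is Cauchy–Schwarz with $\mathbb E_t\alpha^2\le a$. Thus
$$\frac{\|m-ag\|^2}a\le3(e_t+\chi_t+\rho^2).\tag{5}$$

**Variance.** Put $V_0=\frac1N\sum_i\mathbb E_t\|v_i-\mathbb E_tv_i\|^2$ and $V_1=\mathbb E_t\|v-m\|^2$. Given $w^t$, the $v_i$ are independent, and their means have population variance $V_1-V_0$. Sampling without replacement therefore gives
$$PV=V_0+\kappa(V_1-V_0)=(1-\kappa)V_0+\kappa V_1 .$$
We have $v=\Pi(Mu)$, where $\Pi$ is the projection onto the ball of radius $S/(\eta_lQ)$ and is 1-Lipschitz. A mean minimizes mean squared distance, so we may replace $\mathbb E_tv_i$ by $\Pi(\nabla f_i(w^t))$ and $m$ by $\Pi(g)$. With Lemma 1 this yields
$$V_0\le\mathbb E_t\|Mu-\nabla f_I(w^t)\|^2\le3\big(e_t+\sigma_l^2/Q+\rho^2\big),$$
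$$V_1\le\mathbb E_t\|Mu-g\|^2\le4\big(e_t+\sigma_l^2/Q+\rho^2+\sigma_g^2\big).$$
Since $L\eta/P\le1$,
$$L\eta V\le4e_t+4\rho^2+\frac{4L\eta}P\Big(\frac{\sigma_l^2}Q+\kappa\sigma_g^2\Big).\tag{6}$$
Insert (5) and (6) into (4) and apply Lemma 2. This proves the bound on $\mathcal G_T$.

Finally, $\mathbb E_t[(\alpha-a)u]=\mathbb E_t[(\alpha-a)(u-c)]$ for any fixed vector $c$, and $\mathbb E_t(\alpha-a)^2\le a(1-a)$. By Cauchy–Schwarz, $\chi_t\le(1-a)\,\mathbb E_t\|u-c\|^2$. Take $c=0$ or $c=g$ and use Lemma 1. ∎

### Proof of Corollary 1

Condition 1 gives $e_t=0$. If $S\ge\eta_lQG$, then $\chi_t=0$. Otherwise $\chi_t\le G^2\le(G^4/S^2)\,\eta_l^2Q^2$. The sampling term equals $4\kappa LQ\sigma_g^2\cdot\eta_g\eta_l/P$, which condition 3 covers. ∎

### Proof of Theorem 3

Let $h=\nabla f_I(w^t+\Delta_I)$, so that the LUS scores are proportional to $|h_ju_j|$. Put $\omega_j=(u_j-g_j)^2+(h_j-g_j)^2$ and $\omega=\sum_j\omega_j$. For each coordinate,
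$$g_j^2\le2h_ju_j+\omega_j,\qquad |h_ju_j|\le\tfrac12(h_j^2+u_j^2)\le2g_j^2+\omega_j .$$
The first inequality is a rearrangement of $(h_j+u_j-g_j)^2\ge0$. In each layer, the kept coordinates carry at least a fraction $\theta$ of the total score. Hence
$$\theta\|g\|^2\le2\theta\sum_j|h_ju_j|+\omega\le2\sum_{j\text{ kept}}|h_ju_j|+\omega\le4\|Mg\|^2+3\omega .$$
Using $\alpha^2\le\alpha\le1$, we obtain
$$2\langle g,v\rangle-\|v\|^2\ge\alpha\big(\|Mg\|^2-\|M(u-g)\|^2\big)\ge\frac\theta4\,\alpha\|g\|^2-2\omega .$$
By convexity, $\mathbb E_t\|\bar v\|^2\le\mathbb E_t\|v\|^2$. Since $L\eta\le1$, this gives
$$\Gamma_t\ge\frac\theta4\,a\|g\|^2-2\,\mathbb E_t\omega .$$
Lemma 1 gives $\mathbb E_t\|u-g\|^2\le3(\sigma_g^2+\sigma_l^2/Q+\rho^2)$, and also $\|h-g\|\le\sigma_g+L\|\Delta_I\|\le\sigma_g+\rho$. Therefore $\mathbb E_t\omega\le5(\sigma_g^2+\sigma_l^2/Q+\rho^2)$. Apply Lemma 2. ∎

### Proof of Corollary 2

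The stated parameters give $\alpha=1$, $\chi_t=0$ and $\eta T=4F/R$. Thus
$$\frac{2F}{\eta T}=\frac R2,\qquad D=\eta T\cdot\frac{c_2^2LG^2d\log(1/\delta)}{N^2\epsilon^2}=\frac R2 .$$
Both $\eta$ and $\rho$ are $\mathcal O(1/T)$, so the step-size conditions hold for large $T$. Apply Theorem 2 with $e_t=0$ for the first bound, and Theorem 3 for the second. ∎
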